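# On the complexity of calculus rules for generalized sequential normal compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study implications between finitely many generalized sequential normal compactness conditions on sums and compositions of single-valued mappings. For locally Lipschitzian mappings on Asplund spaces satisfying a coderivative qualification condition, the set of valid implications is $\Pi^1_1$-hard. Hence no sound effective calculus produces all of them. For strictly differentiable mappings on $\ell_2$, validity is decidable for one mapping. For two or more such mappings it is $\Pi^0_2$-complete under classical normal compactness hypotheses and $\Pi^1_1$-complete under generalized ones. The lower bounds also apply to normal cone formulas.

*2020 Mathematics Subject Classification.* Primary: 49J52; Secondary: 49J53, 03D35.

*Key words and phrases.* Variational analysis, generalized differentiation, generalized sequential normal compactness, calculus rules, undecidability.

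## 1. Introduction and preliminaries

Limiting arguments in infinite-dimensional variational analysis depend on normal compactness, so one needs to know how this property passes through operations on sets and mappings; see [9]. Mordukhovich and Wang [10] worked this out for sequential normal compactness and its two partial versions. These three classical notions are special cases of the generalized sequential normal compactness (GSNC) studied in [14, 15, 17]. Wang, Yang and Long [16] proved GSNC rules for inverse images, sums and compositions in Asplund spaces, and obtained formulas for normals and coderivatives under GSNC assumptions. Their calculus is complete in the sense that each basic operation has a rule.

We ask whether it can be enlarged so as to produce *every* true implication between GSNC properties of sums and compositions. No sound effective calculus does this, even for two single-valued Lipschitzian mappings satisfying the qualification condition (1.1) below. We construct one finite system of hypotheses on two such mappings whose set of consequences is $\Pi^1_1$-hard. The true implications in the construction hold in all Asplund spaces, while the false ones fail for bounded linear operators on $\ell_2$. For strictly differentiable mappings on $\ell_2$ we prove matching upper bounds. They show that GSNC cannot be expressed there by finitely many classical conditions, even with auxiliary mappings.

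We know of no earlier complexity bounds for normal compactness. The closest results concern other statements about operators. Fritz [3], using work of Slofstra, showed that implications between equations in Hilbert lattices are undecidable. Positivity in tensor products of free algebras is $\Pi^0_1$-hard [7], and $\Pi^0_2$-complete optimization problems appear in [11]. On the other hand, operator statements that hold for purely algebraic reasons can be enumerated [6]. Undecidability alone would therefore not exclude a complete calculus. We borrow Calkin's sequence space construction [2], the use of recurring computations from [1, 4], and the finite-dimensional compression argument familiar from [5].

All spaces are real, products carry the Euclidean product norm, and $\mathbb N=\{0,1,\dots\}$. For a subset $\Omega$ of a Banach space, $x\in\Omega$ and $\varepsilon\ge0$, put
$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$
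The normal cone $N(\bar x;\Omega)$ consists of the weak-star limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $\varepsilon_k\downarrow0$ and $x_k\to\bar x$ in $\Omega$. If $f(0)=0$, we write
$$D_N^*f(0)(y^*):=\{x^*\mid (x^*,-y^*)\in N(0;\operatorname{gph}f)\}.$$
The Fréchet subdifferential is denoted by $\widehat\partial$.

**Definition 1.1** (see [16]). Let $\bar x\in\Omega\subset\prod_{j\in J}X_j$ with $J$ finite, and let $J_1,J_2\subset J$. Consider all weak-star null sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $\varepsilon_k\downarrow0$ and $x_k\to\bar x$ in $\Omega$. The set $\Omega$ is *GSNC at $\bar x$ with respect to $J_1$ through $J_2$* if each of them satisfies
$$\big[\|x^*_{jk}\|\to0\ \ (j\in J_2)\big]\Longrightarrow\big[\|x^*_{jk}\|\to0\ \ (j\in J_1)\big].$$

The case $J_2=J\setminus J_1$ is partial sequential normal compactness (PSNC), and the case $J_2=\emptyset$ is strong PSNC. Sequential normal compactness is strong PSNC with $J_1=J$. We call these cases *classical*.

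A continuous mapping $f\colon X\to X$ is *admissible* if $f(0)=0$, $f$ is Lipschitzian around $0$, and
$$D_N^*f(0)(0)=\{0\}.\tag{1.1}$$
Such mappings satisfy the qualification and inner semicompactness assumptions of the sum and composition rules in [16]. We use three classes of finite tuples of mappings:

- $\mathcal A$: admissible mappings on a common Asplund space;
- $\mathcal S$: continuous mappings on $\ell_2$ that vanish and are strictly differentiable at $0$;
- $\mathcal L$: bounded linear operators on $\ell_2$.

One has $\mathcal L\subset\mathcal S\subset\mathcal A$, since the coderivative of a strictly differentiable mapping is the adjoint of its derivative.

**Definition 1.2.** An *expression* in $f_1,\dots,f_r$ is built from variables by addition, multiplication by rational numbers, and application of the $f_i$. A *condition* consists of a list $\Phi=(\Phi_1,\dots,\Phi_p)$ of expressions in variables $x_1,\dots,x_m$ and two sets $J_1,J_2\subset\{1,\dots,m+p\}$. It asserts that $\operatorname{gph}\Phi\subset X^{m+p}$ is GSNC at the origin with respect to $J_1$ through $J_2$. A *rule* $\Sigma\Rightarrow\gamma$ has a finite set $\Sigma$ of conditions as hypotheses and a condition $\gamma$ as conclusion. It is *valid on a class* if every tuple in the class satisfying $\Sigma$ satisfies $\gamma$.

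For example, if $\operatorname{gph}f$ and $\operatorname{gph}g$ are strongly PSNC with respect to the domain, then so is $\operatorname{gph}(f+g)$. This rule is valid on $\mathcal A$ by [16, Theorem 2.4]. Hypotheses may also concern compound mappings: on $\mathcal S$, if $\operatorname{gph}(f\circ g)$ is PSNC with respect to the range, then so is $\operatorname{gph}f$ (see Lemma 2.1).

We need three facts about an Asplund space $X$; see [9], in particular Corollary 2.29 and Theorem 3.52.

- **(A1)** Bounded sequences in $X^*$ have weak-star convergent subsequences.
- **(A2)** A continuous function on $X$ has Fréchet subgradients at a dense set of points.
- **(A3)** If all Fréchet subgradients of a continuous function on an open ball have norm at most $\eta$, then the function is $\eta$-Lipschitzian on that ball.

We also recall some terminology from [12]. A set $A\subset\mathbb N$ is $\Pi^0_2$, respectively $\Pi^1_1$, if there is a decidable relation $\mathcal R$ such that
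$$n\notin A\iff\exists j\ \forall k\ \ \mathcal R(n,j,k),\tag{1.2}$$
respectively
$$n\notin A\iff\exists\alpha\in\mathbb N^{\mathbb N}\ \forall k\ \ \mathcal R(n,(\alpha_0,\dots,\alpha_k)).\tag{1.3}$$
An arithmetical formula, that is, one quantifying only over integers, defines a $\Pi^1_1$ set when preceded by a universal quantifier over $\mathbb N^{\mathbb N}$. A set is *hard* for a class if every member of the class is its inverse image under a computable map. It is *complete* if it also belongs to the class. Both classes have complete sets. A $\Pi^0_2$-hard set is not recursively enumerable, and a $\Pi^1_1$-hard set is not arithmetical.

Section 2 translates GSNC conditions into kernel inclusions. The lower bounds are proved in section 3 and the upper bounds in section 4. Section 5 treats normal cone formulas.

## 2. GSNC of mappings in Asplund spaces

For a Banach space $X$, let $E=E(X)$ be the space of weak-star null sequences in $X^*$ modulo the norm null ones, with $\|[x_k^*]\|=\limsup_k\|x_k^*\|$. The weak-star null sequences form a closed subspace of $\ell_\infty(X^*)$, so $E$ is a Banach space. We identify $E(X^m)$ with $E^m$.

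Let $\operatorname{Lip}(\psi;r)$ be the Lipschitz constant of $\psi$ on the open ball of radius $r$ about the origin. A sequence of real functions $\psi_k$ is *flat* if $\operatorname{Lip}(\psi_k;r_k)\to0$ whenever $0<r_k\to0$.

Suppose that $\Phi\colon X^m\to X^p$ vanishes at $0$ and is $\ell$-Lipschitzian around $0$. We say that $\Phi$ *has a symbol* if for every weak-star null sequence $(y_k^*)$ there is a weak-star null sequence $(x_k^*)$ such that $\langle y_k^*,\Phi\rangle-x_k^*$ is flat. Such pairs of sequences form a linear space and satisfy $\limsup\|x_k^*\|\le\ell\limsup\|y_k^*\|$. Thus
$$\Phi^\sharp[y_k^*]:=[x_k^*]$$
defines a bounded linear operator $\Phi^\sharp\colon E^p\to E^m$, the *symbol* of $\Phi$.

**Lemma 2.1.** *Let $X$ be a Banach space, and consider mappings between its powers that vanish at $0$ and are Lipschitzian around $0$.*

(i) *If $\Phi$ is strictly differentiable at $0$, it has the symbol $[y_k^*]\mapsto[\nabla\Phi(0)^*y_k^*]$.*

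(ii) *Linear combinations, compositions and lists of mappings with symbols have symbols, and*
$$(\alpha\Phi+\beta\Psi)^\sharp=\alpha\Phi^\sharp+\beta\Psi^\sharp,\qquad(\Phi\circ\Psi)^\sharp=\Psi^\sharp\Phi^\sharp,\qquad(\Phi,\Psi)^\sharp(y,z)=\Phi^\sharp y+\Psi^\sharp z.$$

(iii) *Let $\Phi\colon X^m\to X^p$ have a symbol, and let $L_iy$ consist of the components of $(\Phi^\sharp y,-y)$ indexed by $J_i$. Then $\operatorname{gph}\Phi$ is GSNC at the origin with respect to $J_1$ through $J_2$ if and only if*
$$\ker L_2\subset\ker L_1\quad\text{in }E^p.\tag{2.1}$$
*Here $L_i=0$ when $J_i=\emptyset$.*

*Proof.* Assertion (i) holds because $(y_k^*)$ is bounded and $\operatorname{Lip}(\Phi-\nabla\Phi(0);r)\to0$ as $r\downarrow0$. In (ii), only compositions need comment. If $[y_k^*]=\Phi^\sharp[z_k^*]$ and $[x_k^*]=\Psi^\sharp[y_k^*]$, then
$$\langle z_k^*,\Phi\circ\Psi\rangle-x_k^*=\big(\langle z_k^*,\Phi\rangle-y_k^*\big)\circ\Psi+\big(\langle y_k^*,\Psi\rangle-x_k^*\big).$$
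Both terms are flat, since $\Psi(0)=0$ and $\Psi$ is Lipschitzian around $0$.

For (iii), take a weak-star null sequence
$$(x_k^*,-y_k^*)\in\widehat N_{\varepsilon_k}\big((x_k,\Phi(x_k));\operatorname{gph}\Phi\big),\qquad x_k\to0,\quad\varepsilon_k\downarrow0.$$
Let $[w_k^*]=\Phi^\sharp[y_k^*]$ and $\eta_k:=\operatorname{Lip}(\langle y_k^*,\Phi\rangle-w_k^*;\|x_k\|+1/k)$, so that $\eta_k\to0$. Testing the normal inequality at $x_k+sv$, with $\|v\|=1$ and $s\downarrow0$, gives
$$\|x_k^*-w_k^*\|\le\eta_k+(1+\ell)\varepsilon_k$$
for large $k$. Hence $[x_k^*]=\Phi^\sharp[y_k^*]$.

Conversely, take any weak-star null $(y_k^*)$ and define $w_k^*,\eta_k$ as above with $x_k=0$. For large $k$, the pair $(w_k^*,-y_k^*)$ is an $\eta_k$-normal to the graph at the origin, and $\eta_k$ is majorized by a sequence decreasing to zero. So the classes of the sequences tested in Definition 1.1 are exactly the vectors $(\Phi^\sharp y,-y)$ with $y\in E^p$. This proves (iii). $\square$

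When $f_1,\dots,f_r$ have symbols, every condition therefore becomes an inclusion (2.1). The entries of $L_1,L_2$ are noncommutative polynomials in $f_1^\sharp,\dots,f_r^\sharp$ with rational coefficients, and they can be computed from the condition. We next show that the existence of a symbol is itself a classical condition.

**Theorem 2.2.** *Let $X$ be Asplund and $f\colon X\to X$ be admissible. Then $f$ has a symbol if and only if the graph of*
$$(x,u)\mapsto f(x+u)-f(u)\tag{2.2}$$
*is strongly PSNC at the origin with respect to $u$.*

*Proof.* If $f$ has a symbol, then (2.2) has the symbol $y\mapsto(f^\sharp y,0)$, and Lemma 2.1(iii) applies.

For the converse, let $(y_k^*)$ be weak-star null and put $\varphi_k:=\langle y_k^*,f\rangle$. Consider any $z_k\to0$ and $a_k\in\widehat\partial\varphi_k(z_k)$. The sequence $(a_k)$ is bounded, and $(a_k,-y_k^*)$ is a Fréchet normal to $\operatorname{gph}f$ at $(z_k,f(z_k))$. By (1.1), every weak-star convergent subsequence of $(a_k)$ has limit zero. By (A1), $(a_k)$ is weak-star null.

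Using (A2), fix $u_k\to0$ and $b_k$ with $-b_k\in\widehat\partial(-\varphi_k)(u_k)$. The same argument, applied to $-y_k^*$, shows that $(b_k)$ is weak-star null. For $z_k,a_k$ as above, $(a_k,a_k-b_k)$ is a Fréchet subgradient of $(x,u)\mapsto\varphi_k(x+u)-\varphi_k(u)$ at $(z_k-u_k,u_k)$. Hence $(a_k,a_k-b_k,-y_k^*)$ is a weak-star null sequence of Fréchet normals to the graph of (2.2), at points tending to the origin. The strong PSNC assumption yields $\|a_k-b_k\|\to0$.

Given $0<r_k\to0$, put
$$\eta_k:=\sup\{\|a-b_k\|\mid a\in\widehat\partial\varphi_k(z),\ \|z\|<r_k\}.$$
These sets are nonempty by (A2). Choosing $z_k,a_k$ with $\|a_k-b_k\|\ge\frac12\min\{\eta_k,1\}$ shows that $\eta_k\to0$. By (A3), $\operatorname{Lip}(\varphi_k-b_k;r_k)\le\eta_k$. Thus $\varphi_k-b_k$ is flat. $\square$

## 3. GSNC and lower bounds for calculus rules

A *machine* has finitely many states, numbered from $0$, and $d$ counters with values in $\mathbb N$. It has finitely many instructions, some of which are *marked*. An instruction $\delta$ leads from a state $q_\delta^-$ to a state $q_\delta^+$ and acts on one counter in one of three ways:

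- it adds $1$;
- it subtracts $1$, which is allowed only if the counter is positive;
- it tests the counter, which is allowed only if the counter is zero and leaves it unchanged.

Let $e_{\delta i}\in\{-1,0,1\}$ be the change that $\delta$ makes in counter $i$. Several instructions may be allowed at once. A *run from $n$* is a sequence of successively allowed instructions starting in state $0$ with counters $(n,0,\dots,0)$. An infinite run is *recurrent* if infinitely many of its terms are marked, and *persistent* if all but finitely many are marked.

The following lemma is standard; cf. [1, 4].

**Lemma 3.1.** *If $A$ is $\Pi^1_1$, there is a machine that has a recurrent run from $n$ exactly when $n\notin A$. If $A$ is $\Pi^0_2$, there is a machine that has a persistent run from $n$ exactly when $n\notin A$.*

*Proof.* Deterministic counter programs compute all recursive functions [8]. A machine can also guess an integer by an incrementing loop that it may leave at any time. We leave such loops unmarked.

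In case (1.3), the machine guesses $\alpha_0,\alpha_1,\dots$ in turn. After each guess it checks $\mathcal R$ by unmarked instructions. It stops if the check fails, and otherwise performs one marked instruction and continues. In case (1.2), it guesses $j$ and then checks $\mathcal R(n,j,k)$ for $k=0,1,\dots$ using only marked instructions, stopping at the first failure. $\square$

To a machine we attach noncommuting letters $H,Q,D,G,U,C_1,\dots,C_d$, together with $T_\delta,R_\delta$ for each instruction. Put
$$T:=\sum_\delta T_\delta,\qquad M:=\sum_{\delta\text{ marked}}T_\delta,\qquad B:=G(I-TD)+M.$$
Consider the following finite system of relations:
$$QH=GH=0,\qquad DH=H,\qquad C_1H=H^2,\qquad C_iH=H\quad(i\ge2);\tag{3.1}$$
$$T_\delta Q=q_\delta^-T_\delta,\quad QT_\delta=q_\delta^+T_\delta,\quad DT_\delta=\tfrac12T_\delta D,\quad C_iT_\delta=2^{-e_{\delta i}}T_\delta C_i;\tag{3.2}$$
$$\begin{aligned}&T_\delta(I-C_i)=0&&\text{if $\delta$ tests counter $i$},\\&T_\delta=R_\delta(I-C_i)&&\text{if $\delta$ subtracts from counter $i$},\\&GT_\delta=0&&\text{if $\delta$ is marked}.\end{aligned}\tag{3.3}$$
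The eigenvalues of $Q$, $C_i$ and $D$ will record the state, the counters and the time. The operator $B$ detects how often marked instructions occur.

**Lemma 3.2.** *Let bounded operators on a Banach space satisfy (3.1)–(3.3), and suppose that $I-2^nH$ is not injective.*

(i) *If $\ker B\subset\ker D$, the machine has a recurrent run from $n$.*

(ii) *If $UB=I$, the machine has a persistent run from $n$.*

*Proof.* Take $v\ne0$ with $v=2^nHv$. By (3.1),
$$Qv=Gv=0,\qquad Dv=v,\qquad C_1v=2^{-n}v,\qquad C_iv=v\quad(i\ge2).$$
For a word $w=\delta_0\cdots\delta_{t-1}$, put $v_w:=T_{\delta_{t-1}}\cdots T_{\delta_0}v$. We claim that if $v_w\ne0$, then $w$ is a run from $n$ and
$$Qv_w=qv_w,\qquad C_iv_w=2^{-c_i}v_w,\qquad Dv_w=2^{-t}v_w,\tag{3.4}$$
where $q$ and $c_i$ are its final state and counter values.

This holds for the empty word. Suppose it holds for $w$ and that $T_\delta v_w\ne0$. The first relation in (3.2) forces $q=q_\delta^-$. If $\delta$ tests counter $i$, then $(1-2^{-c_i})T_\delta v_w=0$, so $c_i=0$. If $\delta$ subtracts from counter $i$, then $T_\delta v_w=(1-2^{-c_i})R_\delta v_w$, so $c_i>0$. Hence $\delta$ is allowed, and the other relations in (3.2) give (3.4) for $w\delta$. This proves the claim.

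Call $w$ *good* if $v_w\ne0$ and $w$ is empty or ends with a marked instruction. For a good word, $Gv_w=0$.

(i) We show that every good word has a proper good extension. Suppose that a good word $w$ of length $t$ has none, and put $u:=v_w$. Expanding the sums that define $M$ and $T$ gives
$$MT^ju=0\qquad(j\in\mathbb N).$$
Since $DT=\frac12TD$ and $Du=2^{-t}u$, we have
$$(TD)^ju=2^{-jt-j(j-1)/2}\,T^ju.$$
Therefore $z:=\sum_{j\ge0}(TD)^ju$ converges absolutely, whatever the norm of $T$. It satisfies $Mz=0$ and $(I-TD)z=u$, so $Bz=Gu=0$. By assumption $Dz=0$. Then $u=z$ and $Du=0$, contradicting $Du=2^{-t}u\ne0$. Successive good extensions of the empty word now give a recurrent run.

(ii) Here $\ker B=\{0\}$, so the proof of (i) gives arbitrarily long good words. If $w$ is good of length $t$ and $u=v_w$, then
$$u=UBu=-2^{-t}UGTu+UMu.$$
When $2^t>\|UGT\|$, this forces $Mu\ne0$, so $w\delta$ is good for some marked $\delta$. Repeating this step from a sufficiently long good word gives a persistent run. $\square$

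We now construct operators from a run. Fix a compact, injective, self-adjoint operator $K$ on $\ell_2$, for example $K=\operatorname{diag}(1,\frac12,\frac13,\dots)$.

**Lemma 3.3.** *Suppose that the machine has a recurrent run from $n$. Then the letters can be realized by bounded operators on $\mathcal H=\ell_2(\mathbb N;\ell_2)$ so that:*

(i) *(3.1)–(3.3) hold modulo compact operators;*

(ii) *$\|Bz^k\|\to0$ implies $\|Dz^k\|\to0$ for every bounded sequence $(z^k)$;*

(iii) *$I-2^nH=K\oplus I$.*

*If the run is persistent, one can also arrange that $UB=I$.*

*Proof.* Let $\delta_0,\delta_1,\dots$ be the run, and let $q_t,c_{ti}$ be the state and the counter values just before $\delta_t$. For $z=(z_t)\in\mathcal H$, define
$$(Qz)_t=q_tz_t,\qquad(C_iz)_t=2^{-c_{ti}}z_t,\qquad(Dz)_t=2^{-t}z_t,$$
$$Hz=\big(2^{-n}(I-K)z_0,0,0,\dots\big).$$
Further, let
$$\begin{aligned}(Gz)_{t+1}&=z_{t+1}&&\text{if $\delta_t$ is unmarked},\\(T_\delta z)_{t+1}&=z_t&&\text{if }\delta_t=\delta,\\(R_\delta z)_{t+1}&=(1-2^{-c_{ti}})^{-1}z_t&&\text{if $\delta_t=\delta$ subtracts from counter $i$},\end{aligned}$$
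with all other coordinates equal to zero. In the last line $c_{ti}\ge1$, so $\|R_\delta\|\le2$. Thus all these operators are bounded.

Coordinatewise substitution shows that every relation holds exactly except $C_1H=H^2$. For that relation,
$$C_1H-H^2=4^{-n}K(I-K)\oplus0$$
is compact. This proves (i), and (iii) is immediate.

The operator $T$ is the forward shift, so
$$(Bz)_{t+1}=\begin{cases}z_t&\text{if $\delta_t$ is marked},\\z_{t+1}-2^{-t}z_t&\text{otherwise}.\end{cases}\tag{3.5}$$
For each $t$ there is a first marked time $t'\ge t$. Solving (3.5) backwards from $t'$ expresses $z_t$ as a fixed finite linear combination of coordinates of $Bz$. Hence $\|Bz^k\|\to0$ implies $\|z_t^k\|\to0$ for every $t$. Now (ii) follows from
$$\|Dz^k\|^2\le\sum_{t<j}\|z_t^k\|^2+4^{-j}\|z^k\|^2\qquad(j\in\mathbb N).$$

If the run is persistent, the formula for $z_t$ is $z_t=(Bz)_{t+1}$ for all but finitely many $t$. The formulas then define a bounded left inverse $U$ of $B$. Otherwise take $U=0$. $\square$

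We can now prove the main result.

**Theorem 3.4.** *Let $A\subset\mathbb N$ be $\Pi^1_1$. There are a finite set $\Sigma$ of conditions on two mappings $f,g$, all but one of them strong PSNC conditions, and an expression $h$ in one variable with the following properties. Let $\gamma_n$ be the condition that $\operatorname{gph}(I-2^nh)$ is PSNC at the origin with respect to the range.*

(i) *If $n\in A$, the rule $\Sigma\Rightarrow\gamma_n$ is valid on $\mathcal A$.*

(ii) *If $n\notin A$, some pair in $\mathcal L$ satisfies $\Sigma$ and violates $\gamma_n$. For this pair, $I-2^nh$ is self-adjoint and injective but not surjective.*

*If $A$ is $\Pi^0_2$, then $\Sigma$ can be chosen to consist of strong PSNC conditions only.*

*Proof.* Take the machine of Lemma 3.1, and list its letters as $W_1,\dots,W_s$. We first express them through two letters $a,b$, using the usual matrix unit device. Put
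$$\epsilon_{ii}:=\prod_{j\ne i}\frac{b-jI}{i-j},\qquad\epsilon_{ij}:=\epsilon_{ii}\,a\,\epsilon_{jj}\quad(i\ne j),\qquad\Lambda_i(a,b):=\sum_{j=1}^s\epsilon_{ji}\,a\,\epsilon_{ij}.$$

Given a polynomial $P$ in $W_1,\dots,W_s$, substitute $\Lambda_i(a,b)$ for $W_i$ and expand. In each monomial replace $a,b$ by $f,g$ and compose in the reverse order, the empty monomial giving the identity. This produces an expression $\widetilde P$ in one variable. If $f$ and $g$ have symbols, Lemma 2.1(ii) gives
$$\widetilde P^{\,\sharp}=P\big(\Lambda_1(f^\sharp,g^\sharp),\dots,\Lambda_s(f^\sharp,g^\sharp)\big).\tag{3.6}$$

Put $h:=\widetilde H$, and let $\Sigma$ consist of the following conditions at the origin:

- **(a)** the strong PSNC condition of Theorem 2.2, for $f$ and for $g$;
- **(b)** for each relation $P=0$ in (3.1)–(3.3), $\operatorname{gph}\widetilde P$ is strongly PSNC with respect to the domain;
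- **(c)** the graph of $(x_1,x_2)\mapsto\widetilde D(x_1)+\widetilde B(x_2)$ is GSNC with respect to $x_1$ through $x_2$.

In the $\Pi^0_2$ case, omit (c) and add $UB-I=0$ to the relations in (b).

Suppose that a pair in $\mathcal A$ satisfies $\Sigma$ but not $\gamma_n$. By (a) and Theorem 2.2, both mappings have symbols. Realize the letters on the Banach space $E(X)$ by $W_i=\Lambda_i(f^\sharp,g^\sharp)$. By (3.6) and Lemma 2.1(iii), condition (b) says that the relations hold, and (c) says that $\ker B\subset\ker D$. The failure of $\gamma_n$ says that $I-2^nH$ is not injective. Lemma 3.2 gives a recurrent run from $n$, or a persistent one in the $\Pi^0_2$ case. Hence $n\notin A$, which proves (i).

Now let $n\notin A$, and take the operators $W_i$ from Lemma 3.3. On $\mathcal H^s\cong\ell_2$, let $b=\operatorname{diag}(I,2I,\dots,sI)$. Let $a$ have diagonal entries $W_1,\dots,W_s$ and all other entries equal to $I$. The $\epsilon_{ij}$ are then the matrix units, and
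$$\Lambda_i(a,b)=W_i\oplus\dots\oplus W_i.$$
Take $f=a^*$ and $g=b^*$. Their symbols are induced by $a$ and $b$, so (a) holds. Compact operators induce zero on $E(\ell_2)$, so Lemma 3.3 gives the remaining conditions of $\Sigma$.

Finally, $h^*=H\oplus\dots\oplus H$. Hence $I-2^nh$ is the orthogonal sum of $s$ copies of $K\oplus I$, which is self-adjoint, injective and not surjective. It sends an orthonormal sequence to a norm null sequence, so $\gamma_n$ fails. $\square$

When $f$ and $g$ are strictly differentiable at the origin, they have symbols by Lemma 2.1(i). For such mappings condition (a) is automatic, and the implication in (i) holds in every Banach space.

**Corollary 3.5.** *Let $\mathcal C$ be any class with $\mathcal L\subset\mathcal C\subset\mathcal A$. The set of rules in two mappings valid on $\mathcal C$ is $\Pi^1_1$-hard. Its subset involving only classical conditions is $\Pi^0_2$-hard. Each bound holds with a fixed set of hypotheses. Moreover, every recursively enumerable family of rules valid on $\mathcal C$ omits infinitely many classical rules valid on $\mathcal A$.*

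*Proof.* Apply Theorem 3.4 to a complete set $A$ of the relevant class. The map $n\mapsto(\Sigma\Rightarrow\gamma_n)$ is computable, and its value is valid on $\mathcal C$ exactly when $n\in A$. For the last assertion, let $A$ be $\Pi^0_2$-complete. If the family contained $\Sigma\Rightarrow\gamma_n$ for all but finitely many $n\in A$, then $A$ would be recursively enumerable, which is false. $\square$

The last assertion applies to every sound calculus whose derivations are finite and mechanically checkable. In particular, adding finitely many effective rule schemes to those of [16] cannot produce all valid rules.

## 4. GSNC in Hilbert space

We show that on $\mathcal S$ both lower bounds are exact, and that two mappings are needed for them.

**Theorem 4.1.** *Consider the rules in $r$ mappings that are valid on $\mathcal S$.*

(i) *For $r\ge2$, they form a $\Pi^1_1$-complete set.*

(ii) *For $r\ge2$, those with classical hypotheses and an arbitrary conclusion form a $\Pi^0_2$-complete set.*

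(iii) *For $r=1$, they form a decidable set.*

*Proof.* The lower bounds are in Corollary 3.5. By Lemma 2.1, each condition is an inclusion (2.1) in which $L_1,L_2$ are polynomial matrices in the operators $a_i=\nabla f_i(0)^*$. These are arbitrary bounded operators on $\ell_2$. Let $\pi_k$ be the projection onto the first $k$ coordinates in each factor of $(\ell_2)^p$.

(i) Inclusion (2.1) is equivalent to
$$\forall j\ge1\ \ \exists k\ge1\ \ \forall y\ (\|y\|\le1):\qquad\|L_1y\|\le\frac1j+k\big(\|L_2y\|+\|\pi_ky\|\big).\tag{4.1}$$
Applying (4.1) to weakly null sequences gives (2.1). Conversely, suppose that (4.1) fails for some $j$, and choose a violating vector $y_k$ for each $k$. Then $\|L_1y_k\|>1/j$ and $\|L_2y_k\|+\|\pi_ky_k\|\le\|L_1\|/k$. So $(y_k)$ is weakly null and violates (2.1).

In (4.1) it suffices to use finitely supported rational vectors. Code the matrix entries of the $a_i$ by one element of $\mathbb N^{\mathbb N}$. Both the boundedness of the operators and (4.1) are arithmetical in this code. Validity quantifies universally over codes, so it is $\Pi^1_1$.

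(ii) Fix a rule with classical hypotheses and an integer $\lambda\ge1$. A *$\lambda$-model* consists of a Hilbert space, operators $a_i$ on it with $\|a_i\|\le\lambda$, and a tuple of vectors $\xi$ with $\|\xi\|\le1$, subject to the following requirements:

- for the conclusion, $L_2\xi=0$ and $\|L_1\xi\|\ge1/\lambda$;
- for each strong PSNC hypothesis, $L_1y=0$ for all $y$;
- for each remaining hypothesis, $\|y\|\le\lambda\|L_2y\|$ for all $y$.

We claim that the rule is invalid exactly when it has a $\lambda$-model for some $\lambda$.

Given a model, restrict it to the closed invariant subspace $V$ generated by the components of $\xi$. This subspace is separable and nonzero. Let the $a_i$ act diagonally on $\ell_2(\mathbb N;V)\cong\ell_2$. The hypotheses hold there. Placing $\xi$ in the $k$th coordinate gives a weakly null sequence that violates the conclusion.

Conversely, take a counterexample on $\ell_2$. For a PSNC hypothesis, $L_1$ and $L_2$ together contain the rows of $-I$, so $L_2$ is injective on $E^p$. Consequently, for some $k$,
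$$\|y\|\le k\big(\|L_2y\|+\|\pi_ky\|\big)\quad\text{for all }y,\tag{4.2}$$
since violating unit vectors would define a nonzero element of its kernel. Fix a free ultrafilter $\mathcal U$. Give the weakly null sequences in $\ell_2$ the form $\lim_{\mathcal U}\langle y_k,z_k\rangle$, factor out its null space, and complete. The $a_i$ act termwise on the resulting Hilbert space. The second requirement holds there, and the third follows from (4.2). A sequence violating the conclusion supplies $\xi$, after passing to a subsequence and scaling. This is a $\lambda$-model for large $\lambda$, and the claim follows.

Let $V_k$ be the span of all words of length at most $k$ in the $a_i$ applied to the components of $\xi$. Define a *$(\lambda,k)$-model* by imposing the last two requirements only on tuples $y$ with components in $V_k$. Suppose that such models exist for every $k$. Their ultraproduct satisfies these requirements on $\bigcup_kV_k$, and its restriction to the closure of this union is a $\lambda$-model. Hence the rule is invalid if and only if
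$$\exists\lambda\ \forall k:\quad\text{a $(\lambda,k)$-model exists}.\tag{4.3}$$

Let $e$ bound the degrees of all the polynomials involved. Compressing the $a_i$ to $V_{k+e}$ does not increase their norms, and it preserves the action on $\xi$ of all words of length at most $k+e$. So it preserves a $(\lambda,k)$-model. The dimension of $V_{k+e}$ has a computable bound. The existence of a $(\lambda,k)$-model is therefore a first-order statement about the real field, and is decidable by Tarski's theorem [13]. Thus (4.3) has the form (1.2).

(iii) With one mapping, $L_1$ and $L_2$ are matrices over $\mathbb Q[t]$, and a rule can be read in any $\mathbb Q[t]$-module. The rules true in all such modules are recursively enumerable, by the completeness theorem for first-order logic. They are valid on $\mathcal S$, because $E(\ell_2)$ is such a module.

Suppose that a rule fails in some module. The components of a violating tuple generate a finitely generated submodule, which is a direct sum of cyclic modules. The hypotheses hold in every summand, and the conclusion fails in one of them. That summand is either finite-dimensional over $\mathbb Q$ or isomorphic to $\mathbb Q[t]$.

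In the second case, each kernel inclusion says that adjoining $L_1$ to $L_2$ does not increase the rank over $\mathbb Q(t)$. All the ranks involved survive the substitution of all but finitely many rational numbers for $t$. So in either case the rule fails in a finite-dimensional module, given by a rational matrix $a$.

For the operator $a\otimes I$ on a finite power of $\ell_2$, the space $E$ is a direct sum of copies of this module. It therefore satisfies the same kernel inclusions, and the rule fails on $\mathcal L$. Searching simultaneously for a first-order proof and for a rational matrix counterexample decides validity. $\square$

The gap between (i) and (ii) shows that GSNC is more expressive than the three notions it unifies.

**Corollary 4.2.** *Let $\gamma$ be the condition that the graph of $(x_1,x_2)\mapsto f_1(x_1)+f_2(x_2)$ is GSNC at the origin with respect to $x_1$ through $x_2$. There is no finite set $\Xi$ of classical conditions on $f_1,\dots,f_r$ such that a pair in $\mathcal S$ satisfies $\gamma$ exactly when it extends to an $r$-tuple in $\mathcal S$ satisfying $\Xi$.*

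*Proof.* Suppose that $\Xi$ exists, and apply Theorem 3.4 to a $\Pi^1_1$-complete set $A$. Replace hypothesis (c) by $\Xi$, with $\widetilde D,\widetilde B$ substituted for $f_1,f_2$ and with new names for $f_3,\dots,f_r$. The resulting rules have classical hypotheses, and the $n$th one is valid on $\mathcal S$ exactly when $n\in A$. By Theorem 4.1(ii), $A$ is $\Pi^0_2$, a contradiction. $\square$

## 5. GSNC and generalized differentiation

The same lower bounds hold when the conclusion of a rule is a normal cone formula. Let $X$ be Asplund, let $F\colon X\to X$ be continuous with $F(0)=0$, and let $\Theta\subset X$ be closed with $0\in\Theta$. Put $\Omega_1:=\operatorname{gph}F$ and $\Omega_2:=X\times\{0\}$. Consider the inverse image rule
$$N(0;\Theta)\cap\ker D_N^*F(0)=\{0\}\ \Longrightarrow\ N(0;F^{-1}(\Theta))\subset D_N^*F(0)\big(N(0;\Theta)\big),\tag{5.1}$$
where $\ker D_N^*F(0)=\{y^*\mid0\in D_N^*F(0)(y^*)\}$, and the intersection rule
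$$N(0;\Omega_1)\cap[-N(0;\Omega_2)]=\{0\}\ \Longrightarrow\ N(0;\Omega_1\cap\Omega_2)\subset N(0;\Omega_1)+N(0;\Omega_2).\tag{5.2}$$

Both hold whenever $\operatorname{gph}F$ is PSNC at the origin with respect to the range. For (5.1), this follows from [16, Theorem 3.2] with $J_{Y1}=J_Y$ and $J_{Y2}=\emptyset$. For (5.2), it follows from [16, Theorem 3.1] with $J_1$ the domain factor, $J_3$ the range factor and $J_2=J_4=\emptyset$, since $\Omega_2$ is strongly PSNC with respect to the domain.

**Theorem 5.1.** *Let $A$, $\Sigma$ and $h$ be as in Theorem 3.4, let $n\in\mathbb N$, and put $F=I-2^nh$. The following are equivalent:*

(i) *$n\in A$;*

(ii) *(5.1) holds for every pair in $\mathcal A$ satisfying $\Sigma$ and every closed set $\Theta$ containing $0$;*

(iii) *(5.2) holds for every pair in $\mathcal A$ satisfying $\Sigma$.*

*Proof.* If $n\in A$, Theorem 3.4(i) supplies the PSNC property that yields (5.1) and (5.2).

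If $n\notin A$, take the linear pair on $X=\ell_2$ from Theorem 3.4(ii), and let $\Theta=\{0\}$. Then
$$N(0;\Omega_1)=\{(Fy,-y)\mid y\in X\},\qquad N(0;\Omega_2)=\{0\}\times X.$$
Since $F$ is injective, both qualification conditions hold, and both $F^{-1}(\Theta)$ and $\Omega_1\cap\Omega_2$ reduce to the origin. The inclusions in (5.1) and (5.2) become $X\subset F(X)$ and $X\times X\subset F(X)\times X$. Both fail because $F$ is not surjective. $\square$

Deciding whether a finite set of GSNC hypotheses guarantees either formula for a given expression $F$ is therefore $\Pi^1_1$-hard on $\mathcal A$. With strong PSNC hypotheses alone it is $\Pi^0_2$-hard.

**Remark 5.2.** The lower bounds use single-valuedness and hypotheses on compound expressions. We make no claim about the smaller families of rules that must hold for all closed-graph multifunctions, or whose hypotheses concern only the graphs of the $f_i$ themselves. The results limit the possible extensions of [16] and do not contradict any of its theorems.

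**Remark 5.3.** The upper bounds in Theorem 4.1 are proved for strictly differentiable mappings on $\ell_2$. For the full class $\mathcal A$ we have proved only the lower bounds.
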